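# The critical overlap for learning an incoherent dictionary from a rough initial guess

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest known contraction regions of alternating dictionary learning algorithms require each initial atom to have an inner product of order $\sqrt{S\log K/d}$ with a generating atom. We ask whether efficient algorithms in general need this overlap. We consider an incoherent, well-conditioned $d\times K$ dictionary and $N\ge K\log^4 d$ signals, with $K$ and $N$ polynomial in $d$. The coefficients are Bernoulli–Rademacher with mean sparsity $d^{1/2+\varepsilon}\le S\le d/\log^9d$, and the noise is Gaussian at a constant signal-to-noise ratio.

For $N\le K^2/d^{1+\varepsilon}$ the known overlap is optimal up to a constant among low-degree polynomial estimators. For $N\le K^2/(S^2d^{\varepsilon})$ it is optimal among all polynomial time algorithms, if the bipartite planted clique conjecture holds. For $K^2/d\le N\le (SK/d)^2d^{-4\varepsilon}$ and $K\le d^{5/4}$, a simple algorithm succeeds from the overlap $\sqrt{S/d}\,(K^2/(dN))^{1/4}\log^4d$. When the noise covariance is unknown, a low-degree bound matches this up to a factor $d^{\varepsilon}$ and logarithms. Exhaustive search needs no initial dictionary in any of these regimes.

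## I. Introduction

Sparse models describe a signal $y\in\mathbb R^d$ as a combination of about $S$ columns of a dictionary $\Phi=(\phi_1,\dots,\phi_K)$. These columns have unit norm and are called atoms. Denoising and inpainting methods built on such models need the dictionary, and dictionary learning is the task of estimating it from training signals.

The algorithms used in practice, such as MOD [1], K-SVD [2] and Iterative Thresholding and K residual Means (ITKrM) [3], improve an initial dictionary $\Psi$ step by step. Other methods have guarantees without initialisation, but each has a price. Graph clustering needs $S$ below $\sqrt d$ [4]. Sum-of-squares methods are expensive [5]. The spectral method of [6] uses up to $d^4$ signals at nearly linear sparsity. A recent analysis of random starts concerns orthonormal atoms and data containing every support [7].

Much work has therefore gone into enlarging the set of good initial dictionaries. Pali, Schnass and Steinicke [8], see also [9], showed that ITKrM contracts when the cross-Gram matrix is diagonally dominant and the *overlap* $\min_k\langle\phi_k,\psi_k\rangle$ is at least of order
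$$\sqrt{S\log K/d}.$$
Ruetz and Schnass proved convergence of MOD and online dictionary learning from the same overlap [10]. In these proofs the quantity marks the point where thresholding starts to find the supports. It was open whether it limits only these proofs, these algorithms, or every efficient algorithm. Worst-case hardness [11] and minimax bounds [12] do not address this question.

In this work we show that, for noisy signals with $S$ above $\sqrt d$, the answer changes at $N=K^2/d$ training signals. With polynomially fewer signals the overlap above is a computational threshold, including its logarithm. This holds for low-degree polynomials and, on a smaller range and under a planted clique conjecture, for all polynomial time algorithms. With more signals, and a moderately overcomplete dictionary, the required overlap decreases like $N^{-1/4}$. We give an algorithm with this behaviour and a matching low-degree bound for noise of unknown covariance. Section III states the exact ranges, and the proofs are in the appendices.

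## II. Dictionary learning from an initial dictionary

We fix $\varepsilon\in(0,1/2)$ and a sufficiently large constant $C_0$, and write
$$\ell=\log d,\qquad \theta=S/K,\qquad \sigma^2=S/d.$$
Throughout, $d$ is large and
$$d^{1/2+\varepsilon}\le S\le d/\ell^9,\qquad d\le K,\qquad K\ell^4\le N\le d^{C_0}.\tag{1}$$
In particular $\log K\asymp\ell$. The constants $C,c>0$ depend only on $\varepsilon$ and $C_0$. Norms are Euclidean or operator norms.

The training signals $Y=(y_1,\dots,y_N)$ are independent copies of
$$y=\Phi x+r,\qquad r\sim\mathcal N(0,\Sigma),\qquad \|\Sigma\|\le C_0\sigma^2.\tag{2}$$
The entries of $x$ are independent of each other and of $r$. Each equals $\pm1$ with probability $\theta/2$ per sign, and is $0$ otherwise. This is the model of [8] with balanced coefficients and a sparsity level that fluctuates around $S$. The covariance $\Sigma$ is unknown and may be zero. White noise $\Sigma=\rho^2\mathbb I$ has signal-to-noise ratio $\sigma^2/\rho^2$.

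We call a pair $(\Phi,\Psi)$ of dictionaries **$\alpha$-admissible** if $\langle\phi_k,\psi_k\rangle\ge\alpha$ for all $k$ and
$$\|\Phi\|^2\le C_0K/d,\qquad \max_{j\ne k}\max\{|\langle\phi_j,\phi_k\rangle|,\,|\langle\phi_j,\psi_k\rangle|\}\le\mu:=C_0\sqrt{\ell/d}.\tag{3}$$

A signal containing $\phi_k$ gives $\psi_k$ a response of about $\alpha$, while the other atoms and the noise contribute fluctuations of size $\sigma$. Thresholding separates the two once $\alpha\gtrsim\sigma\sqrt\ell$.

Below this level individual coefficients cannot be read off, but averaging may still help. A cubic average over $N$ signals contains $\phi_k$ with weight $\theta\alpha^3$ and has sampling error about $\sigma^4\sqrt{d/N}$. We therefore expect it to increase the overlap when $\alpha$ exceeds
$$\alpha_\star:=\sqrt{\frac Sd}\,\Big(\frac{K^2}{dN}\Big)^{1/4},\qquad\text{that is,}\qquad \alpha_\star^2=\frac{\sigma^4}{\theta}\sqrt{\frac dN}.\tag{4}$$

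The algorithm in Table I repeats such averages and then thresholds. It costs $O(dKN)$ operations and does not use $S$, $\alpha$ or $\Sigma$. The cubic step is the kurtosis iteration of Hyvärinen and Oja [13]. Warm starts for the related tensor power method were studied in [14], [15].

> **Table I. Boosting, thresholding and signal means.** Given $\Psi$, $N$ signals and a number of rounds $T$, do:
>
> - In each of the $T$ rounds, take $N'=\lfloor N/(4T)\rfloor$ unused pairs of signals $(y_n,y_n')$. For all $k$, replace $\psi_k$ by the normalisation of
> $$\textstyle\sum_n\big(\langle\psi_k,y_n\rangle^2-3\langle\psi_k,y'_n\rangle^2\big)\langle\psi_k,y_n\rangle\,y_n .$$
> - On the remaining signals, set $\hat x_{kn}=\operatorname{sign}\langle\psi_k,y_n\rangle$ if $|\langle\psi_k,y_n\rangle|>\frac12\max_m|\langle\psi_k,y_m\rangle|$, and $\hat x_{kn}=0$ otherwise.
> - Output the normalisations $\hat\phi_k$ of $\sum_n\hat x_{kn}y_n$.

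## III. The critical overlap

All results assume (1) and (2). We start with recovery.

**Theorem III.1.** *Let $(\Phi,\Psi)$ be $\alpha$-admissible. Assume that*

1) *$\alpha\ge C\sigma\sqrt\ell$ and $T=0$, or*
2) *$\ell^4\alpha_\star\le\alpha\le\ell\sigma$, $\;K\le\min\{d^{3/2},\,\alpha^3d^2/\ell^4\}$ and $T=\lceil\log_2d\rceil$.*

*Then with probability at least $1-1/d$, the algorithm in Table I finds all coefficients of the remaining signals exactly, and $\max_k\|\hat\phi_k-\phi_k\|\le C\sqrt{K\ell/N}$.*

Part 1 is the usual thresholding argument, compare [3], [9]. Part 2 goes polynomially beyond it. For $K=2d$, $S=d^{0.9}$ and $N=d^{1.5}$, it lowers the required overlap from $d^{-0.05}$ to $d^{-0.175}$, up to logarithms. If $K\le d^{5/4}$ and $N\le(SK/d)^2$, then $\alpha_\star\ge d^{-1/4}$ and the condition on $K$ holds automatically.

For the lower bounds we use two random ensembles. In both, the pairs $(\phi_k,\psi_k)$ are independent across $k$.

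- **Sign ensemble.** The atom $\phi_k$ is uniform on $\{\pm d^{-1/2}\}^d$. To obtain $\psi_k$, keep $\alpha^2d\in\mathbb N$ random entries of $\phi_k$, set the others to zero and normalise.
- **Spherical ensemble.** The atom $\psi_k$ is uniform on the unit sphere, and $\phi_k=\alpha\psi_k+\sqrt{1-\alpha^2}\,v_k$, where $v_k$ is a uniform unit vector in $\psi_k^\perp$. Equivalently, $\Psi$ is a random perturbation of a random dictionary.

Both are $\alpha$-admissible with probability $1-o(1)$, by the standard subgaussian bounds for inner products and operator norms. So Theorem III.1 applies to them. From now on $\rho$ is any number with $\sigma^2/C_0\le\rho^2\le\sigma^2$.

An *estimator of degree $D$* is a map $F(Y,\Psi)\in\mathbb R^d$ whose coordinates are polynomials of degree at most $D$ in $Y$. Its dependence on $\Psi$ is arbitrary. For $0<\mathbb E\|F\|^2<\infty$ we define its overlap as
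$$\operatorname{ov}(F)=\mathbb E\langle F,\phi_1\rangle\big/(\mathbb E\|F\|^2)^{1/2}.$$
Returning $\psi_1$ gives $\operatorname{ov}(F)=\alpha$. Polynomials of polylogarithmic degree are a standard proxy for efficient estimators [16], and we allow much higher degrees.

**Theorem III.2.** *Draw $(\Phi,\Psi)$ from the sign ensemble, and let $F$ have degree $D\le d^{\varepsilon/50}$.*

1) *If $N\le K^2/d^{1+\varepsilon}$, $\;\Sigma=\rho^2\mathbb I$ and $\alpha^2\le\frac\varepsilon2\rho^2\ell$, then*
$$\operatorname{ov}(F)^2\le\alpha^2+d^{-\varepsilon/10}\rho^2.$$
2) *If $K^2/d\le N\le(SK/d)^2d^{-4\varepsilon}$, $\;\Sigma=\rho^2\mathbb I+\theta(\mathbb I-\phi_1\phi_1^\star)$ and $\alpha\le a:=d^{-\varepsilon}\alpha_\star$, then*
$$\operatorname{ov}(F)^2\le\alpha^2+d^{-\varepsilon}a^2.$$

Thus, just below the overlaps of Theorem III.1, low-degree estimators cannot improve the initial atom even by a constant factor.

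The proof uses the cumulant bound of Schramm and Wein [16] and conditional cumulants, a combination also used in [17]. Hiding a direction by matching second moments, as in part 2, is familiar from non-Gaussian and independent component analysis [18], [19]. The additional ingredient here is a counting argument that keeps track of the initial overlap.

On part of the first regime we can treat all efficient algorithms. We use the following conjecture of Brennan and Bresler [20].

**Bipartite planted clique conjecture.** *Let $m$ and $M$ be polynomially related, $k_1=o(\sqrt m)$ and $k_2=o(\sqrt M)$. Then no randomised polynomial time test distinguishes, with advantage bounded away from zero, an $m\times M$ matrix of independent fair bits from such a matrix with a uniformly placed $k_1\times k_2$ block of ones.*

**Theorem III.3.** *Assume this conjecture. Let $N\le K^2/(S^2d^\varepsilon)$ and $\Sigma=\rho^2\mathbb I$. Draw $(\Phi,\Psi)$ from the spherical ensemble with $\alpha\le c\,\sigma\sqrt\ell$. Then no randomised polynomial time algorithm, given $(Y,\Psi)$, returns with probability at least $1/2$ a unit vector $\hat\phi$ such that*
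$$|\langle\hat\phi,\phi_1\rangle|\ge C\sigma\sqrt\ell .$$

In this regime one thresholding step recovers the whole dictionary from the overlap $C\sqrt{S\log K/d}$. From $c\sqrt{S\log K/d}$, no efficient algorithm recovers even a prescribed atom. This includes ITKrM, MOD and K-SVD with any efficient initialisation or replacement strategy, as long as they use at most $N$ signals in total. For $K\ge S^3d^{2\varepsilon}$, the regime contains the sample size $SK\log K$ of [9].

The reduction uses the Gaussianisation technique of [21], [22]. Its main step manufactures an informative initial atom without knowing the planted block.

Finally, these barriers are computational and not statistical.

**Theorem III.4.** *Let $\Phi$ satisfy its bounds in (3). An exhaustive search that is given $Y$ and $S$, but no initial dictionary, returns with probability at least $1-1/d$ all atoms of $\Phi$ up to order, signs and an error of $1/5$.*

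## IV. Conclusion

For noisy signals with $S$ above $\sqrt d$, the contraction radius of [8] is more than a feature of thresholding. When $N$ is polynomially below $K^2/d$ it is optimal up to a constant, in the senses of Theorems III.2 and III.3. Above $K^2/d$ it is replaced by $\alpha_\star$, on the range where Theorems III.1 and III.2 both apply.

The results have the following limits.

- The lower bounds need noise. They do not cover the noiseless case displayed in [8].
- The second low-degree bound uses a covariance that depends on $\phi_1$. We have not proved it for white noise.
- Low-degree bounds are evidence of hardness. Only Theorem III.3, which is conditional, covers all polynomial time algorithms.
- For $N\ge K^2/d$, the bounds match on the whole range of Theorem III.2 when $K\le d^{5/4}$. For larger $K$ they match only where the condition on $K$ in Theorem III.1 holds.

## Appendix A. Proofs of Theorems III.1 and III.4

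We call an event *overwhelming* if its probability is at least $1-d^{-A}$. Here $A$ depends only on $C_0$ and is large enough for all the union bounds over polynomially many events below.

**Lemma A.1.** *Let $\Phi$ satisfy (3).*

1) *For fixed $w\in\mathbb R^d$ and $J\subseteq\{1,\dots,K\}$, the variable $\langle w,\Phi_Jx_J+r\rangle$ has variance at most $2C_0\sigma^2\|w\|^2$. With overwhelming probability,*
$$|\langle w,\Phi_Jx_J+r\rangle|\le C\Big(\sigma\sqrt\ell\,\|w\|+\ell\max_{j\in J}|\langle\phi_j,w\rangle|\Big).\tag{5}$$
2) *Condition on $(x_{kn})_n$ and fix $m\ge S$ signals with $x_{kn}\ne0$. With overwhelming probability, their signed mean satisfies*
$$\Big\|\frac1m\sum_n x_{kn}y_n-\phi_k\Big\|\le C\sqrt{S\ell/m}.$$
3) *For a unit vector $v$ and $t\ge2\mu$, at most $2/t$ indices satisfy $\langle\phi_j,v\rangle^2\ge t$. Moreover, $\sum_j\langle\phi_j,v\rangle^4\le2+2\mu\|\Phi\|^2$.*

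*Proof.* Since $\theta\|\Phi\|^2\le C_0\sigma^2$, the first claim follows from Bernstein's inequality and the Gaussian tail bound.

For the second, the same inequalities bound each coordinate of the error by $C(\sigma\sqrt{\ell/m}+\ell/m)$. The first term dominates because $\sigma^2m\ge S^2/d\ge\ell$. Summing squares over the $d$ coordinates gives the claim.

For the third, let $J$ be the set of indices in question. Gershgorin's theorem gives
$$t|J|\le\sum_{j\in J}\langle\phi_j,v\rangle^2\le1+\mu|J|,$$
so $|J|\le2/t$. For $t=2\mu$, the indices in $J$ therefore contribute at most $2$ to the sum of fourth powers. The others contribute at most $2\mu\|\Phi\|^2$. ∎

**Proof of Theorem III.1.** Fix $k$. A union bound over $k$ completes the proof.

*Thresholding.* Let $w$ be a positive multiple of the atom that enters the thresholding step, and put $g=\langle\phi_k,w\rangle$. The vector $w$ is independent of the remaining signals, of which there are at least $N/2$. Suppose that
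$$\text{the right side of (5) with } J=\{j\ne k\}\text{ is at most } g/5.\tag{6}$$
Then with overwhelming probability $|\langle w,y_n\rangle-gx_{kn}|\le g/5$ for all remaining signals, and at least $\theta N/4\ge S$ of them have $x_{kn}\ne0$.

The threshold then lies in $[0.4g,0.6g]$, so $\hat x_{kn}=x_{kn}$ for all $n$. Lemma A.1(2) gives the error bound, which normalisation at most doubles. In case 1, condition (6) holds for $w=\psi_k$ because $\ell\mu\le\sigma\sqrt\ell$.

*Boosting.* In case 2 put $\alpha_t=\min\{2^t\alpha,\ell\sigma\}\le1$. The condition on $K$ implies $\alpha\ge d^{-1/3}$, so $\mu/\alpha$ is polynomially small. We show that after $t$ rounds $\psi_k$ is a positive multiple of a vector $w=\phi_k+f+b$ with
$$\|f\|\le\frac1{\alpha_t},\qquad\max_j|\langle\phi_j,f\rangle|\le\frac{2\mu}{\alpha_t},\qquad\|b\|\le\ell^{-2}.\tag{7}$$
For $t=0$, take $w=\psi_k/\langle\phi_k,\psi_k\rangle$ and $b=0$.

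Assume (7) and write $h_j=\langle\phi_j,w\rangle$. Then $h_k\in[0.9,1.1]$, all $|h_j|\le2$, and $\|w\|\le3/\alpha_t$. The update is homogeneous, so we may apply it to $w$. Its summands are independent copies of
$$U=(z^2-3z'^2)\,z\,y,\qquad z=\langle w,y\rangle,\quad z'=\langle w,y'\rangle.$$
The mean of $U$ is the joint cumulant of $(z,z,z,y)$. Cumulants add over independent summands, and those of order four vanish for Gaussian noise. Hence
$$\mathbb EU=c_4\sum_jh_j^3\phi_j,\qquad c_4=\theta-3\theta^2\ge\theta/2.$$
The new atom is therefore a positive multiple of
$$h_k^3\phi_k+\xi+e,\qquad e=\sum_{j\ne k}h_j^3\phi_j,\qquad \xi=\frac{\bar U-\mathbb EU}{c_4},\tag{8}$$
where $\bar U$ is the empirical mean.

To bound $\xi$, let $v$ be an atom or a standard basis vector. By (5) and $\alpha_t\le\ell\sigma$, it is overwhelming that
$$|z|,|z'|\le Z:=C\ell^2\sigma/\alpha_t\qquad\text{and}\qquad|\langle v,y\rangle|\le C\ell.$$
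Truncate $\langle v,U\rangle$ to this event. By Cauchy–Schwarz its mean changes by at most $d^{-A/2}$ times a fixed power of $d$, which is negligible for large $A$. The truncated variable is bounded by $CZ^3\ell$ and has variance at most $CZ^6\sigma^2$.

Since $N'\asymp N/\ell$ and $\sigma^2N'\ge\ell^3$, Bernstein's inequality and (4) give, with overwhelming probability,
$$|\langle v,\xi\rangle|\le\frac{CZ^3\sigma}{\theta}\sqrt{\frac{\ell}{N'}}\le\frac{C\ell^7\alpha_\star^2}{\alpha_t^3\sqrt d}\le\frac{C}{\ell\,\alpha_t\sqrt d}.$$
So $\xi/h_k^3$ satisfies the conditions on $f$ in (7), with $2\alpha_t\ge\alpha_{t+1}$ in place of $\alpha_t$.

To bound $e$, split $h_j=p_j+q_j$ with $p_j=\langle\phi_j,\phi_k+f\rangle$ and $q_j=\langle\phi_j,b\rangle$. For $j\ne k$ we have $|p_j|\le3\mu/\alpha_t$, and $\|p\|\le2\|\Phi\|/\alpha_t$. For a unit vector $v$, Cauchy–Schwarz, Hölder's inequality and Lemma A.1(3) give
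$$|\langle v,e\rangle|\le4\sum_{j\ne k}|\langle\phi_j,v\rangle|\big(|p_j|^3+|q_j|^3\big)\le\frac{72\mu^2\|\Phi\|^2}{\alpha_t^3}+8\big(1+\mu\|\Phi\|^2\big)\ell^{-6}.$$
The first term is at most $C\ell K/(\alpha^3d^2)\le C\ell^{-3}$. The second is smaller, since $K\le d^{3/2}$ implies $\mu\|\Phi\|^2\le C\sqrt\ell$. Thus $\|e\|/h_k^3\le\ell^{-2}$, and dividing (8) by $h_k^3$ proves (7) for $t+1$.

Finally, $\alpha_T=\ell\sigma$. By (7), the right side of (5) with $J=\{j\ne k\}$ is then $O(\ell^{-1/2})$, while $g\ge0.9$. This is (6). ∎

**Proof of Theorem III.4.** Split the signals into two halves and put $m=\lceil S\ell^2\rceil$. The candidates are the normalised signed sums of $m$ signals from the first half. There are at most $(2N)^m=e^{O(S\ell^3)}$ of them. Accept a candidate $w$ if at least $\theta N/4$ signals of the second half satisfy $|\langle w,y_n\rangle|\ge0.99$.

By Lemma A.1(2), with overwhelming probability each $\phi_k$ has a candidate $w$ within distance $C\ell^{-1/2}$. Given $x_k\ne0$, the response $\langle w,y\rangle$ differs from $x_k\langle w,\phi_k\rangle$ by a centred variable of variance $o(1)$. Hence $\mathbb P(|\langle w,y\rangle|\ge0.99)\ge0.9\,\theta$, and $w$ is accepted with overwhelming probability.

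Now let $w$ be a candidate with $\max_j|\langle\phi_j,w\rangle|\le0.98$. By Lemma A.1(3), at most $2\ell^4$ indices satisfy $|\langle\phi_j,w\rangle|\ge\ell^{-2}$. Two of them are active with probability at most $4\ell^8\theta^2=o(\theta)$. By (5), the other atoms and the noise contribute $o(1)$ with overwhelming probability. So $\mathbb P(|\langle w,y\rangle|\ge0.99)=o(\theta)$.

Chernoff's bound shows that such a $w$ is accepted with probability at most $2^{-\theta N/4}\le2^{-S\ell^4/4}$. This allows a union bound over all candidates.

Every accepted vector is thus within $1/5$ of some $\pm\phi_k$. Two accepted vectors have an absolute inner product above $1/2$ exactly when they belong to the same atom. We keep one from each group. ∎

## Appendix B. Proof of Theorem III.2

We write $\operatorname{cum}$ for joint cumulants. They are multilinear, and they vanish if their arguments split into two independent nonempty groups. In the formula expressing a cumulant of order $j$ through products of moments, the absolute values of the coefficients sum to at most $j^j$.

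We use the following bound [16, Theorem 2.2]. Let $s$ be a random variable and $Z$ a random array, both with finite moments. Let $G$ be an independent array of independent standard Gaussians. Then
$$\operatorname{Corr}^2:=\sup_{\deg f\le D}\frac{(\mathbb E[s\,f(Z+\rho G)])^2}{\mathbb E[f(Z+\rho G)^2]}\le\sum_{m=0}^D\frac{\rho^{-2m}}{m!}\sum_{e_1,\dots,e_m}\operatorname{cum}(s,Z_{e_1},\dots,Z_{e_m})^2,\tag{9}$$
where each $e_t$ runs over all positions of the array.

**Lemma B.1.** *Let $d^{-1/4}\le a\le1$ and $\Lambda=128D^9$, and assume $\tau:=\Lambda a^2/\rho^2\le1$.*

*Let the vector $\phi$ consist of deterministic entries of total squared norm at most $a^2$, and of at most $d$ independent entries uniform on $\{\pm d^{-1/2}\}$. Let $\phi(1)$ be one of the random entries, and put $s=\sqrt d\,\phi(1)$.*

*Assume that the columns of $Z$ are independent given $\phi$. Assume also that the $j$th conditional cumulant tensor of column $n$ is $c_{jn}\phi^{\otimes j}$ plus a deterministic tensor, where the numbers $c_{jn}$ satisfy $|c_{jn}|\le j^jp_n$ and vanish for $j<j_0$. Then, with $W=\sum_np_n^2$,*
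$$\operatorname{Corr}^2\le a^2\sum_{q=1}^D\Big(\frac{\tau^{j_0}W}{a^4d}\Big)^q.$$

*Proof.* The term $m=0$ in (9) vanishes. Fix $1\le m\le D$ and positions $e_t=(i_t,n_t)$. We apply the law of total cumulance [23], conditioning on $\phi$.

Given $\phi$, the variable $s$ is constant and different columns are independent. The deterministic tensors drop out of the outer cumulant. Therefore
$$\operatorname{cum}(s,Z_{e_1},\dots,Z_{e_m})=\sum_\pi\Big(\prod_{B\in\pi}c_{|B|,n(B)}\Big)\Gamma_\pi(i),\qquad\Gamma_\pi(i)=\operatorname{cum}\Big(s,\Big(\prod_{t\in B}\phi(i_t)\Big)_{B\in\pi}\Big).$$
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$ for which $n_t$ takes a single value $n(B)$ on each block $B$.

There are at most $D^m$ partitions, so Cauchy–Schwarz bounds the square of this sum by $D^m$ times the sum of squares. Fix a partition $\pi$ with $q$ blocks. It contributes only if $m\ge j_0q$. Summing over the column indices gives
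$$\sum_n\prod_{B\in\pi}c_{|B|,n(B)}^2\le D^{2m}W^q.\tag{10}$$

It remains to sum $\Gamma_\pi(i)^2$ over the row indices. The moduli of the entries of $\phi$ are deterministic, so
$$\Gamma_\pi(i)^2\le(q+1)^{2(q+1)}\prod_t\phi(i_t)^2\le(2D)^{4m}\prod_t\phi(i_t)^2.$$
Let $m'$ be the number of $t$ for which $i_t$ indexes a random entry. Let $r$ be the number of distinct random indices other than $1$ that occur. If $\Gamma_\pi(i)\ne0$, two constraints hold.

- By sign symmetry, the index $1$ occurs an odd number of times and every other random index an even number of times. Hence $r\le(m'-1)/2$.
- Form a bipartite multigraph on the $q$ blocks and the $r+1$ random indices, with an edge from the block of $t$ to $i_t$ for each of these $m'$ values of $t$. It is connected, since otherwise the arguments of $\Gamma_\pi(i)$ split into independent groups. Hence $r\le m'-q$.

Because $a^4d\ge1$ and $a\le1$, the two constraints combine to
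$$d^{\,r}=(a^4d)^ra^{-4r}\le(a^4d)^{m'-q}\,a^{-2(m'-1)},$$
that is,
$$d^{\,r-m'}\le a^{2m'+2}(a^4d)^{-q}.$$

There are at most $2^m$ choices for the set of $t$ with deterministic index, and summing over these indices gives a factor at most $a^{2(m-m')}$. There are at most $2^m$ values of $r$. For each there are at most $d^{\,r}D^m$ sequences of random indices, each of weight $d^{-m'}$. Thus
$$\sum_i\Gamma_\pi(i)^2\le(64D^5)^m\,a^{2m+2}(a^4d)^{-q}.\tag{11}$$

We now multiply (10) and (11), and include one factor $D^m$ for Cauchy–Schwarz and one for the number of partitions. The term of order $m$ in (9) is then at most
$$a^2\,2^{-m}\sum_{1\le q\le m/j_0}\tau^m\Big(\frac W{a^4d}\Big)^q.$$
Since $\tau^m\le\tau^{j_0q}$, summing over $m$ proves the lemma. ∎

**Proof of Theorem III.2.** Let $\phi=\phi_1$ and let $R$ be the support of $\psi_1$. We condition on $\Psi$, on the atoms $\phi_k$ with $k\ge2$, and on their coefficients. Then $F$ is a polynomial of degree at most $D$ in the vectors
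$$\tilde y_n=y_n-\sum_{k\ge2}x_{kn}\phi_k=x_{1n}\phi+r_n.$$
The entries of $\phi$ in $R$ are known and have squared norm $\alpha^2$. The other entries are independent signs divided by $\sqrt d$. In part 1 we also condition on the entries of all $\tilde y_n$ in $R$.

By symmetry, the conditional value of $\operatorname{Corr}$ is the same for all unknown entries of $\phi$. We apply Cauchy–Schwarz first over the coordinates and then over the conditioning. This gives
$$\operatorname{ov}(F)^2\le\alpha^2+\mathbb E\operatorname{Corr}^2.\tag{12}$$
Note also that $\Lambda\le128\,d^{0.18\varepsilon}$.

*Part 1.* Put $u=\alpha^2/\rho^2$. The revealed entries of $\tilde y_n$ inform about $x_{1n}$ only through $\langle\psi_1,\tilde y_n\rangle/\rho$, which has conditional law $\mathcal N(\sqrt u\,x_{1n},1)$. After conditioning, the coefficients $x_{1n}$ remain independent of each other and of the unknown entries of $\phi$.

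Let $p_n$ be the posterior probability of $x_{1n}\ne0$. All posterior moments of $x_{1n}$ are bounded by $p_n$, so its $j$th cumulant is bounded by $j^jp_n$.

The likelihood ratio of an active to an inactive coefficient is $\mathcal L(t)=e^{-u/2}\cosh(\sqrt u\,t)$. With $\mathbb E_0$ denoting expectation for a standard Gaussian $t$,
$$\mathbb Ep_n^2=\mathbb E_0\frac{\theta^2\mathcal L^2}{1-\theta+\theta\mathcal L}\le2\theta^2\cosh u\le2\theta^2d^{\varepsilon/2}.$$
The bound on $N$ reads $N\theta^2\le\sigma^4d^{1-\varepsilon}$, and (1) gives $\sigma^4d\ge d^{2\varepsilon}$. Hence
$$\mathbb EW+D\le3\sigma^4d^{1-\varepsilon/2}.$$

The $p_n^2$ are independent and lie in $[0,1]$. For $t\ge0$ this gives
$$\mathbb E(W+t)^q\le(\mathbb EW+t)\,\mathbb E(W+t+1)^{q-1}.$$
By induction, $\mathbb EW^q\le(\mathbb EW+D)^q$ for $q\le D$.

We apply Lemma B.1 to the rows outside $R$, with $j_0=1$ and $a^2=\rho^2/\Lambda$. Then $\tau=1$, and $a\ge d^{-1/4}$ by (1). We obtain
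$$\mathbb E\operatorname{Corr}^2\le\rho^2\sum_{q\ge1}\eta^q,\qquad\eta=\frac{\Lambda^2(\mathbb EW+D)}{\rho^4d}\le Cd^{-0.14\varepsilon}.$$
Together with (12), this proves part 1.

*Part 2.* We can write $\tilde y_n=Z_n+\rho G_n$, where
$$Z_n=x_{1n}\phi+\sqrt\theta\,(\mathbb I-\phi\phi^\star)g_n$$
and the $g_n$ are further independent standard Gaussian vectors. Given $\phi$, the vector $Z_n$ is symmetric and has the deterministic covariance $\theta\,\mathbb I$. Its higher cumulant tensors are those of $x_{1n}\phi$. So Lemma B.1 applies with $j_0=4$ and $p_n=\theta$.

The upper bound on $N$ means $a\ge d^{-1/4}$. The lower bound means $\alpha_\star\le\sigma$, so $\tau\le C\Lambda d^{-2\varepsilon}\le1$. By (4),
$$\frac{\tau^4W}{a^4d}=\frac{\Lambda^4a^4N\theta^2}{\rho^8d}=\Lambda^4\Big(\frac\sigma\rho\Big)^8d^{-4\varepsilon}\le Cd^{-3\varepsilon}.$$
Lemma B.1 and (12) give the claim. ∎

## Appendix C. Proof of Theorem III.3

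As usual for such reductions, we allow real arithmetic and sampling of Gaussian and uniform variables. Write $P_\lambda=\mathcal N(\lambda,1)$.

**Lemma C.1.** *Let $0<\beta\le1/2$ and $\lambda>0$ with $\lambda^2\le\log(1/\beta)$. There is an efficiently samplable law $Q_{\beta,\lambda}$ such that $\beta P_\lambda+(1-\beta)Q_{\beta,\lambda}$ is within total variation distance*
$$\exp\big(-\log^2(1/\beta)/(8\lambda^2)\big)$$
*of $P_0$.*

*Proof.* Let $Q_{\beta,\lambda}$ be the normalised positive part of $P_0-\beta P_\lambda$. Rejection sampling from $P_0$ produces it with acceptance probability at least $1/2$.

The distance in question is at most the mass of the negative part, and hence at most $P_\lambda(dP_\lambda/dP_0>1/\beta)$. Under $P_\lambda$ the log-likelihood ratio is $\lambda g+\lambda^2/2$ with $g$ standard Gaussian. It exceeds $\log(1/\beta)$ only if $g>\log(1/\beta)/(2\lambda)$. ∎

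**Proof of Theorem III.3.** Suppose that such an algorithm exists. We may assume $\alpha>0$, since for $\alpha=0$ the construction below works with $Q_{\beta,0}=P_0$. Put
$$L_0=d^{\varepsilon/2},\quad M=\Big\lceil\frac{\ell N}{L_0}\Big\rceil,\quad k_1=\lceil d^{(1-\varepsilon)/2}\rceil,\quad k_2=\lceil\theta L_0M\rceil,\quad L=\frac{k_2}{\theta M}\ge L_0.$$
The bound on $N$ reads $\theta^2N\le d^{-\varepsilon}$, so
$$k_2^2/M\le8\ell L_0\theta^2N=o(1).$$
The conjecture therefore applies to $(d-1)\times M$ matrices with a $k_1\times k_2$ block. We construct a test that contradicts it.

*Step 1: Gaussian columns.* Let $\lambda_1=\sqrt{1-\alpha^2}/(\rho\sqrt{k_1})$. By (1), $\lambda_1^2\le C_0d^{-\varepsilon/2}$. Independently replace each one in the matrix by a sample from $P_{\lambda_1}$, and each zero by a sample from $Q_{1/2,\lambda_1}$.

By Lemma C.1, up to total variation $o(1)$ the result is a standard Gaussian matrix, with $\lambda_1$ added on the block if there is one. We treat it as exactly such a matrix.

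Draw $\psi_1$ uniformly from the unit sphere, and map the columns into $\psi_1^\perp$ by a uniformly random isometry. In the planted case the resulting vectors are
$$w_n=b_n\,\frac{\phi_1-\alpha\psi_1}{\rho}+g_n,\qquad n\le M.\tag{13}$$
Here $(\phi_1,\psi_1)$ follows the spherical ensemble, and $b$ is the indicator of a uniform $k_2$-set. The $g_n$ are independent standard Gaussians in $\psi_1^\perp$. The reduction knows $\psi_1$ but not $\phi_1$. Without a block, (13) holds with $b=0$.

We set aside all columns after the first $M'=\lfloor M/\sqrt\ell\rfloor$. Sampling $M'$ of $M$ binary values with and without replacement gives laws within total variation $4M'/M$ of each other [24]. So in the planted case, $b_1,\dots,b_{M'}$ are within distance $o(1)$ of independent Bernoulli variables with mean $k_2/M=L\theta$.

*Step 2: The component along $\psi_1$.* Put
$$\lambda=\frac\alpha\rho,\qquad\beta=\frac{1/L-\theta}{1-\theta}\in(0,1/L_0].$$
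We generate $N$ vectors $\rho s(t\psi_1+w)$. Each uses a new random sign $s$ and an independent choice between two options.

- With probability $1/L$, draw $t\sim P_\lambda$ and let $w$ be the next unused column $w_n$.
- Otherwise, draw $t\sim Q_{\beta,\lambda}$ and let $w$ be a new standard Gaussian in $\psi_1^\perp$.

The expected number of columns used is $N/L\le M/\ell$. By Markov's inequality the first $M'$ columns suffice with probability $1-o(1)$. If they do not, the test reports no block.

Consider the planted case with independent $b_n$. A generated vector uses a planted column with probability $\theta$. It then has the law of $s\phi_1+\rho g$, where $g$ is standard Gaussian in $\mathbb R^d$.

Given that it does not use a planted column, $w$ is standard Gaussian in $\psi_1^\perp$, and $t$ is independent of $w$ with law $\beta P_\lambda+(1-\beta)Q_{\beta,\lambda}$. We have $\log(1/\beta)\ge\varepsilon\ell/2$ and $\lambda^2\le c^2C_0\ell$. For small $c$, Lemma C.1 puts this mixture within $d^{-C_0-1}$ of $P_0$.

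Hence, jointly with $(\phi_1,\psi_1)$, the $N$ vectors are within total variation $o(1)$ of independent copies of $x_1\phi_1+r$.

*Step 3: The test.* Draw the pairs $(\phi_k,\psi_k)$ for $k\ge2$ and their coefficients, and add their contributions to the $N$ vectors. Run the algorithm, with its polynomial time limit, and let $\hat\phi$ be its output. If it does not return a unit vector, use a fixed one.

The Gaussians $g_n$ with $n>M'$ are independent of $\hat\phi$ given $\psi_1$. So for a constant $C_1$, with probability $1-o(1)$,
$$\max_{n>M'}|\langle\hat\phi,g_n\rangle|\le C_1\sqrt\ell.$$
The test reports a block if $\max_{n>M'}|\langle\hat\phi,w_n\rangle|>C_1\sqrt\ell$. Without a block, this happens with probability $o(1)$.

With a block, Step 2 shows that $|\langle\hat\phi,\phi_1\rangle|\ge C\sigma\sqrt\ell$ with probability at least $1/2-o(1)$. With probability $1-o(1)$, some $n>M'$ has $b_n=1$. For this $n$, (13) and $\rho\le\sigma$ give
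$$|\langle\hat\phi,w_n\rangle|\ge(C-c-C_1)\sqrt\ell>C_1\sqrt\ell,$$
provided $C$ is large enough. The test runs in polynomial time and has advantage at least $1/2-o(1)$, which contradicts the conjecture. ∎

## References

[1] K. Engan, S. Aase, and J. Husøy, "Method of optimal directions for frame design," in *ICASSP*, 1999.

[2] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Transactions on Signal Processing*, vol. 54, no. 11, 2006.

[3] K. Schnass, "Convergence radius and sample complexity of ITKM algorithms for dictionary learning," *Applied and Computational Harmonic Analysis*, vol. 45, no. 1, 2018.

[4] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *COLT*, 2014.

[5] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," in *STOC*, 2015.

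[6] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," *arXiv:2210.10855*.

[7] A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou, and C. Tsogka, "Iterative atom refinement: A monotonicity principle for dictionary learning," *arXiv:2609.23812*.

[8] M.-C. Pali, K. Schnass, and A. Steinicke, "Relaxed contractivity conditions for dictionary learning via Iterative Thresholding and K residual Means," extended abstract.

[9] M.-C. Pali and K. Schnass, "Dictionary learning - from local towards global and adaptive," *arXiv:1804.07101*.

[10] S. Ruetz and K. Schnass, "Convergence of alternating minimisation algorithms for dictionary learning," *arXiv:2304.01768*.

[11] A. Tillmann, "On the computational intractability of exact and approximate dictionary learning," *IEEE Signal Processing Letters*, vol. 22, no. 1, 2015.

[12] A. Jung, Y. Eldar, and N. Görtz, "On the minimax risk of dictionary learning," *arXiv:1507.05498*.

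[13] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, no. 7, 1997.

[14] E. Richard and A. Montanari, "A statistical model for tensor PCA," in *NIPS*, 2014.

[15] A. Anandkumar, R. Ge, and M. Janzamin, "Analyzing tensor power method dynamics in overcomplete regime," *Journal of Machine Learning Research*, vol. 18, 2017.

[16] T. Schramm and A. Wein, "Computational barriers to estimation from low-degree polynomials," *Annals of Statistics*, vol. 50, no. 3, 2022.

[17] B. Even, C. Giraud, and N. Verzelen, "Computational lower bounds in latent models: clustering, sparse-clustering, biclustering," preprint, 2025.

[18] I. Diakonikolas, D. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *FOCS*, 2017.

[19] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," preprint, 2023.

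[20] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," in *COLT*, 2020.

[21] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Annals of Statistics*, vol. 43, no. 3, 2015.

[22] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[23] D. Brillinger, "The calculation of cumulants via conditioning," *Annals of the Institute of Statistical Mathematics*, vol. 21, 1969.

[24] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Annals of Probability*, vol. 8, no. 4, 1980.
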